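\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\BH}{\operatorname{BH}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\Rs}{R^{\mathrm{split}}}
\newcommand{\Rw}{R^{\mathrm{weak}}}
\title{Two-sided testing under positive dependence:\\ the price of keeping the Benjamini--Hochberg discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
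\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) procedure controls the false discovery rate (FDR) under positive regression dependence (PRDS), but the guarantee is lost when one-sided p-values are folded into two-sided ones. A standard repair runs BH in each tail at half the level, and anchoring wins back some of the lost power for dense signals. We ask how much \emph{any} procedure can win back. The model is that the one-sided p-values are PRDS with uniform nulls. A competitor is required to keep the discoveries of level-$\alpha$ two-sided BH only on large i.i.d.\ samples with sparse signals. As $\alpha\to0$:
(i) two-sided BH itself has worst-case FDR $\alpha\log(1/\alpha)+O(\alpha)$;
(ii) the smallest worst-case FDR of a procedure that keeps all of its discoveries is $(\frac12+o(1))\,\alpha\log(1/\alpha)$, attained by an explicit superset;
(iii) if a fixed fraction $\delta\le1/2$ may be lost, the smallest inflation factor lies between $1/(2\delta)+1$ and $1/(2\delta)+2$. It equals $1/\delta$ for $1/3\le\delta\le1/2$, so that splitting the tails is asymptotically minimax in that range.
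At $\alpha=0.05$, keeping all the discoveries forces a worst-case FDR of at least $0.10$. The upper bounds hold in finite samples, for rules computable in sorting time. The lower bounds cover randomized and nonmonotone procedures and use only totally positive one-factor laws, which are not jointly Gaussian.
\end{abstract}
\noindent\textbf{Keywords:} false discovery rate; two-sided tests; positive dependence; minimax lower bounds.

\section{Introduction}
Let $p_1,\ldots,p_m$ be one-sided p-values for $m$ point null hypotheses, so that values near $0$ and values near $1$ both count as evidence. The true nulls form a set $I_0$ of size $m_0$. A rejection set $R$ has $\FDP(R)=|R\cap I_0|/(|R|\vee1)$ and $\FDR(R)=\E\FDP(R)$. Our model $\cP_m$ consists of all null sets and joint laws such that, for each $i\in I_0$, the p-value $p_i$ is uniform and
\[
 t\longmapsto\Prob(p\in D\mid p_i=t)\quad\text{is nondecreasing for every increasing Borel set }D.
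\]
This is the PRDS condition of \citet{BY2001}. Define
\[
 L_\gamma=\BH_\gamma(p),\qquad U_\gamma=\BH_\gamma(1-p),\qquad
 B_\alpha=\BH_\alpha\bigl(2\min(p,1-p)\bigr),
\]
where $\BH_\gamma$ is the level-$\gamma$ procedure of \citet{BH1995}. The lower-tail and upper-tail runs $L_\gamma$ and $U_\gamma$ have FDR at most $\gamma$ on $\cP_m$. The two-sided run $B_\alpha$ has no such guarantee.

One can instead report $L_{\alpha/2}\cup U_{\alpha/2}$. When the signals are balanced between the two signs, this amounts to halving the level of $B_\alpha$. \citet{Ramdas2026} calls the union 2BH and enlarges it by \emph{anchoring}, a use of e-closure \citep{Xu2025} that keeps every baseline discovery. In his Gaussian experiments the anchor recovers much of the loss for dense balanced signals, and almost none for sparse ones. This leaves a basic question. Is the cost of the second tail a defect of these constructions, or must every valid procedure pay it?

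\paragraph{Keeping the two-sided discoveries.}
We take $B_\alpha$ itself as the baseline to be kept, and we demand this only on simple data. Let $\cG_\varepsilon$ be the class of densities $g\ge1-\varepsilon$ on $(0,1)$ that are nonincreasing on $(0,1/2)$ and nondecreasing on $(1/2,1)$. These are two-groups models with at most a fraction $\varepsilon$ of signals. Call a sequence of procedures $(R_m)$ \emph{$(\alpha,\delta)$-retaining} if, for some $\varepsilon>0$ and every $g\in\cG_\varepsilon$,
\begin{equation}\label{eq:retain}
 |B_\alpha\setminus R_m|\le\delta|B_\alpha|+o_P(m)
 \qquad\text{when }p_1,\ldots,p_m\text{ are i.i.d.\ with density }g.
\end{equation}
The procedures may be randomized, asymmetric or nonmonotone. The quantity of interest is
\[
 M(\alpha,\delta)=\inf_{(R_m)\ (\alpha,\delta)\text{-retaining}}\
 \limsup_{m\to\infty}\ \sup_{\cP_m}\FDR(R_m).
\]

\paragraph{A liberal run in the weaker tail.}
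Let $W_\gamma=L_\gamma$ if $|L_\alpha|\le|U_\alpha|$, and $W_\gamma=U_\gamma$ otherwise. Thus $W_\gamma$ reruns BH in the tail that produced \emph{fewer} discoveries. For $\alpha/2<\delta\le1/2$, our upper bounds come from
\begin{equation}\label{eq:procedures}
 \begin{gathered}
 \Rs_\delta=L_{\alpha/(2\delta)}\cup U_{\alpha/(2\delta)},\qquad
 \Rw_\delta=L_\alpha\cup U_\alpha\cup W_{\alpha/(2\delta)},\\
 \Rw_0=L_\alpha\cup U_\alpha\cup B_\alpha .
 \end{gathered}
\end{equation}

\begin{theorem}[Two-sided BH]\label{thm:bh}
Let $\alpha<1/2$ and $n=\lceil1/\alpha\rceil-1$. Then
\[
 \alpha\sum_{k=2}^n\frac1k\ \le\ \sup_m\,\sup_{\cP_m}\FDR(B_\alpha)\ \le\
 \alpha\left(1+\log\frac2\alpha\right).
\]
Both sides are $\alpha\log(1/\alpha)+O(\alpha)$. At $\alpha=0.05$ the left side exceeds $0.127$.
\end{theorem}

\begin{theorem}[Keeping every discovery]\label{thm:all}
For $\alpha\le1/3$,
\[
 \frac\alpha2\left(\log\frac1\alpha-\log\log\frac1\alpha\right)\ \le\ M(\alpha,0)\ \le\
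 \frac\alpha2\left(5+\log\frac2\alpha\right).
\]
Moreover $M(\alpha,0)\ge5\alpha/4$ in this range, and $M(0.05,0)\ge0.10$. The upper bound holds for $\Rw_0$ at every $m$. The lower bounds remain true if \eqref{eq:retain} is weakened to $|R_m|\ge|B_\alpha|-o_P(m)$.
\end{theorem}

Hence a procedure that makes as many discoveries as two-sided BH cannot have FDR $O(\alpha)$ throughout $\cP_m$. Comparing the two theorems also shows that \emph{adding} rejections to $B_\alpha$ halves its worst-case FDR to first order. The logarithm disappears once a fixed fraction of the discoveries may be given up.

\begin{theorem}[Keeping a fraction]\label{thm:fraction}
For every fixed $\delta\in(0,1)$,
\[
 \liminf_{\alpha\to0}\frac{M(\alpha,\delta)}\alpha\ \ge\
 \min\left\{\frac1\delta,\ \frac1{2\delta}+\frac1{1-\delta}\right\}.
\]
For $\alpha/2<\delta\le1/2$, the procedures $\Rs_\delta$ and $\Rw_\delta$ give
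\[
 \frac{M(\alpha,\delta)}\alpha\ \le\ \min\left\{\frac1\delta,\ \frac1{2\delta}+2\right\}.
\]
In particular, $M(\alpha,\delta)/\alpha\to1/\delta$ as $\alpha\to0$ for every $\delta\in[1/3,1/2]$.
\end{theorem}

The case $\delta=1/2$ answers the opening question. At FDR level $\alpha$, 2BH always keeps half of $B_{\alpha/2}$. For any fixed $c>1/2$ and all sufficiently small $\alpha$, no procedure with FDR at most $\alpha$ on $\cP_m$ keeps half of $B_{c\alpha}$ in the sense of \eqref{eq:retain}. This includes every anchored or e-closed procedure that is valid on $\cP_m$.

\paragraph{Why the second tail is expensive.}
The PRDS proof for BH needs the rejection threshold to fall as the p-values rise. With two tails, rising p-values create upper-tail discoveries, and these raise the threshold used in the lower tail. A latent variable can therefore place a cluster of nulls just inside the lower threshold at many different scales. We arrange this so that, in each latent state, the data are exactly an i.i.d.\ sample from a member of $\cG_\varepsilon$. No procedure can then detect the dependence.

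\paragraph{Relation to earlier work.}
\citet{Dobriban2026} showed that two-sided BH can exceed its level for correlated Gaussian statistics. \citet{Lei2026} found its worst-case FDR over one-factor Gaussian models to be $\{1/(2\sqrt\pi)+o(1)\}\alpha\sqrt{\log(1/\alpha)}$. After sign changes those models lie in $\cP_m$, so Theorem~\ref{thm:bh} raises the lower bound they give for this class to its true order. Those results concern BH alone, whereas Theorems~\ref{thm:all} and~\ref{thm:fraction} concern all competitors. Valid two-sided procedures that use covariance information are given by \citet{FithianLei2022} and \citet{GhoshSarkar2026}. Closed BH \citep{Goeman2026} improves BH when the p-values supplied to it are themselves PRDS.

The upper bound in Theorem~\ref{thm:bh} is the FDR-linking argument of \citet{Su2018}, applied once in each tail. Su proved that bound sharp when nonnulls may depend on nulls without restriction. Placing nulls at the threshold on many scales also underlies the sharpness of the harmonic correction \citep{GuoRao2008}, and \citet{Zhang2026} used a two-state latent mixture to break mirror thresholds under PRDS. Our construction combines a many-scale placement with total positivity of the whole vector and exact imitation of i.i.d.\ data.

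\paragraph{Summary of main contributions.}
Section~\ref{sec:upper} shows that choosing the weaker tail from the data is free under PRDS, and deduces all the upper bounds. Section~\ref{sec:chain} builds the latent laws and proves Theorem~\ref{thm:bh}. Sections~\ref{sec:all} and~\ref{sec:fraction} prove the two minimax lower bounds.

\paragraph{Caveat.}
The constants match only as $\alpha\to0$; at $\alpha=0.05$ our bounds do not show that $\Rw_0$ is safer than $B_\alpha$. For $\delta<1/3$ the bounds in Theorem~\ref{thm:fraction} differ by at most one, and for $\delta>1/2$ we only place the factor between $1/\delta$ and $2$. The lower bounds apply to procedures valid on the nonparametric class $\cP_m$. They do not restrict procedures that rely on joint Gaussianity.

\section{Weaker-tail procedures under PRDS}\label{sec:upper}
\subsection{Notation and a two-tail inequality}
Put $q=\alpha/2$ from now on. The set $B_\alpha$ is the disjoint union of
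\[
 B^L=\{i:p_i\le q|B_\alpha|/m\}\quad\text{and}\quad B^U=\{i:1-p_i\le q|B_\alpha|/m\}.
\]
We use the dependency-control inequality of \citet[Lemma~3.2]{BR2008}: on $\cP_m$, for $i\in I_0$ and any measurable, coordinatewise nonincreasing $T(p)\in[0,1]$,
\begin{equation}\label{eq:br}
 \E\left[\frac{\ind\{p_i\le T\}}T\right]\le1,
\end{equation}
the ratio being zero when $T=0$. The model is invariant under $p\mapsto1-p$, so the reflected inequality holds too.

\begin{lemma}[Choosing a tail]\label{lem:tail}
Let $D$ be an increasing Borel set. Let $T(p)$ be nonincreasing and $T'(p)$ nondecreasing, both measurable with values in $[0,1]$. On $\cP_m$, for every $i\in I_0$,
\[
 \E\left[\ind_D\,\frac{\ind\{p_i\le T\}}T+\ind_{D^c}\,\frac{\ind\{1-p_i\le T'\}}{T'}\right]\le1.
\]
\end{lemma}
\begin{proof}
The threshold equal to $T$ on $D$ and to $1$ on $D^c$ is nonincreasing. Applying \eqref{eq:br} to it bounds the expectation of the first term by $1-\Prob(D^c)=\Prob(D)$. By reflection, the second term has expectation at most $\Prob(D^c)$.
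\end{proof}

\subsection{Retention and the FDR guarantee}
\begin{proposition}[Finite-sample guarantees]\label{prop:upper}
Let $\alpha/2<\delta\le1/2$. For every data vector, $\Rw_0\supseteq B_\alpha$, and each of $\Rs_\delta$ and $\Rw_\delta$ omits at most $\delta|B_\alpha|$ elements of $B_\alpha$. On $\cP_m$,
\begin{align*}
 \FDR(\Rs_\delta)&\le\alpha/\delta,&
 \FDR(\Rw_\delta)&\le2\alpha+\alpha/(2\delta),\\
 \FDR(B_\alpha)&\le2q\{1+\log(1/q)\},&
 \FDR(\Rw_0)&\le2\alpha+q\{1+\log(1/q)\}.
\end{align*}
\end{proposition}
\begin{proof}
Write $b=|B_\alpha|$. If $|B^L|\ge\delta b$, every $i\in B^L$ has $p_i\le\alpha|B^L|/(2\delta m)$. The step-up definition of BH then gives $B^L\subseteq L_{\alpha/(2\delta)}$. The same holds in the upper tail. At most one tail has fewer than $\delta b$ elements, which proves retention for $\Rs_\delta$.

Taking $\delta=1/2$ shows that $\max(|L_\alpha|,|U_\alpha|)\ge b/2$. The larger run therefore has threshold at least $qb/m$. With $D=\{|L_\alpha|\le|U_\alpha|\}$, this means
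\begin{equation}\label{eq:strong}
 B^U\subseteq U_\alpha\ \text{ on }D,\qquad B^L\subseteq L_\alpha\ \text{ on }D^c.
\end{equation}
The remaining tail of $B_\alpha$ lies in $W_{\alpha/(2\delta)}$ unless it has fewer than $\delta b$ elements. This proves retention for $\Rw_\delta$.

The FDP of a union is at most the sum of the FDPs, which gives the bound for $\Rs_\delta$. The set $D$ is increasing. Lemma~\ref{lem:tail} with $T=\gamma|L_\gamma|/m$ and $T'=\gamma|U_\gamma|/m$, summed over $i\in I_0$, gives $\FDR(W_\gamma)\le\gamma m_0/m$. The bound for $\Rw_\delta$ follows.

For the last two bounds assume $m_0\ge1$. Let $Q^L=\min_k m_0p^0_{(k)}/k$, where $p^0_{(k)}$ are the ordered null p-values, and define $Q^U$ likewise from $1-p$. Let $Q$ equal $Q^L$ on $D$ and $Q^U$ on $D^c$. If $T$ is the threshold of level-$x$ BH applied to the nulls alone, then almost surely
\[
 \ind\{Q^L\le x\}=\frac x{m_0}\sum_{i\in I_0}\frac{\ind\{p_i\le T\}}T .
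\]
By \eqref{eq:br} and Lemma~\ref{lem:tail}, each of $Q^L$, $Q^U$ and $Q$ is superuniform. If $B^L$ contains $v\ge1$ nulls, then $Q^L\le qb/v$, so $v/b\le\min(1,q/Q^L)$. The upper tail is symmetric. Together with \eqref{eq:strong}, this yields
\begin{align*}
 \FDP(B_\alpha)&\le\min(1,q/Q^L)+\min(1,q/Q^U),\\
 \FDP(\Rw_0)&\le\FDP(L_\alpha)+\FDP(U_\alpha)+\min(1,q/Q).
\end{align*}
Each minimum has expectation at most $\int_0^1\min(1,q/x)\,dx=q\{1+\log(1/q)\}$.
\end{proof}

This proves every upper bound in the introduction. After one sort, each procedure in \eqref{eq:procedures} needs at most three linear scans.

\section{Latent chains that imitate independent data}\label{sec:chain}
Let $\cP_m^{\rm lat}$ be the subclass of $\cP_m$ in which the coordinates are independent given a latent state $\theta\in\{1,\ldots,N\}$, for some $N$, and each conditional density has monotone likelihood ratio in $\theta$. Such laws are multivariate totally positive of order two, since that property is preserved by products and marginalization \citep{KarlinRinott1980}. All our lower bounds are proved within this subclass.

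\subsection{The construction}
Fix an integer $n$ and numbers $\lambda>1$ and $\tau\in(0,1/2)$. Put $t_0=0$ and $t_k=\tau\lambda^{k-n}$ for $1\le k\le n$. The $k$th \emph{lower cell} is $(t_{k-1},t_k]$ and the $k$th \emph{upper cell} is $[1-t_k,1-t_{k-1})$. These are the \emph{tail cells}; the \emph{middle cell} is $(\tau,1-\tau)$. We choose three further ingredients, none depending on $\tau$.
\begin{enumerate}
\item Positive weights $u_1,\ldots,u_N$ with sum one.
\item A nonempty interval of states $\Theta(x)$ for each $x\in(0,1)$. It is constant on each cell, both of its endpoints are nondecreasing in $x$, and it contains all states on the middle cell.
\item A positive value $g_\theta(J)$ for each state $\theta$ and each tail cell $J$.
\end{enumerate}
For small $\tau$, extend $g_\theta$ to a probability density by a constant on the middle cell. That constant tends to one as $\tau\to0$. Write $\E_\theta$ for expectation under an i.i.d.\ sample from $g_\theta$, and set
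\[
 \varphi_\theta(x)=\frac{\ind\{\theta\in\Theta(x)\}}{\sum_{\theta'\in\Theta(x)}u_{\theta'}} .
\]
Up to normalization, $\varphi_\theta$ will be the null density in state $\theta$.

\begin{lemma}[Imitation]\label{lem:chain}
Suppose that $g_\theta-\varphi_\theta$ is positive on every tail cell, strictly decreasing in $\theta$ on every lower cell, and strictly increasing in $\theta$ on every upper cell. For all sufficiently small $\tau$ there is a number $\pi_0$, tending to one as $\tau\to0$, such that for every $m$ and every procedure $R$,
\begin{equation}\label{eq:chain}
 \sup_{\cP_m^{\rm lat}}\FDR(R)\ \ge\ \pi_0\sum_{\theta=1}^Nu_\theta\,
 \E_\theta\left[\frac1{|R|\vee1}\sum_{i\in R}\frac{\varphi_\theta(p_i)}{g_\theta(p_i)}\right].
\end{equation}
\end{lemma}
\begin{proof}
Let $f_\theta=\varphi_\theta/\int\varphi_\theta$ and $P_\theta=u_\theta\int\varphi_\theta$. Then $\sum_\theta P_\theta f_\theta=\sum_\theta u_\theta\varphi_\theta\equiv1$, so $(P_\theta)$ is a probability vector. For a tail cell $J$ put $\bar g(J)=\max_\theta g_\theta(J)$, and let $\pi_0=1-\sum_J|J|\bar g(J)$. As $\tau\to0$, both $\pi_0$ and $\int\varphi_\theta$ tend to one. For small $\tau$, the numbers
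\[
 h_\theta(J)=\frac{g_\theta(J)-\pi_0f_\theta(J)}{\bar g(J)}
\]
therefore lie in $(0,1]$, decrease in $\theta$ on lower cells, and increase in $\theta$ on upper cells.

Label the hypotheses independently: null with probability $\pi_0$, and nonnull of type $J$ with probability $|J|\bar g(J)$. Independently draw $\theta$ from $(P_\theta)$. Given the labels and $\theta$, draw the p-values independently. A null has density $f_\theta$. A nonnull of type $J$ is uniform on $J$ with probability $h_\theta(J)$, and uniform on the middle cell otherwise.

Fix the labels. Each null is marginally uniform. The nonnull densities have monotone likelihood ratio, by the monotonicity of $h_\theta(J)$. The null density is a function of $\theta$ times a function of $x$ times $\ind\{\theta\in\Theta(x)\}$. If $\theta<\theta'$, $x<x'$, $\theta'\in\Theta(x)$ and $\theta\in\Theta(x')$, monotonicity of the endpoints gives $\theta\in\Theta(x)$ and $\theta'\in\Theta(x')$. Hence the null density has monotone likelihood ratio as well.

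It follows that, for an increasing set $D$ and a null $i$, the probability $\Prob\{(t,p_{-i})\in D\mid\theta\}$ is nondecreasing in both $t$ and $\theta$. Given $p_i=t$, the state has law $(u_\theta)$ conditioned on $\Theta(t)$, and this law is stochastically nondecreasing in $t$. So PRDS holds, and each labeling gives a member of $\cP_m^{\rm lat}$.

Now average over the labels. Given $\theta$, the p-values are i.i.d. Their density equals $g_\theta$ on the tail cells and is constant on the middle cell, so it is $g_\theta$. Given $\theta$, the data and any randomness used by $R$, hypothesis $i$ is null with probability $\pi_0f_\theta(p_i)/g_\theta(p_i)$. Since $P_\theta f_\theta=u_\theta\varphi_\theta$, the FDR averaged over the labels is the right side of \eqref{eq:chain}.
\end{proof}

As $\tau\to0$, each $f_\theta$ tends to the uniform density in $L^1$. Any fixed number of null p-values can thus be made arbitrarily close to independent in total variation.

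Two simple facts are used below. First, if the hypotheses of the lemma hold with weak inequalities, they become strict after a \emph{tilt} by $\eta>0$: add $\eta(N+1-\theta)$ to $g_\theta$ on lower cells and $\eta\theta$ on upper cells. Second, for an i.i.d.\ sample from a density $g$, put $\Psi(t)=\int_0^t\{g(x)+g(1-x)\}\,dx$. The threshold $T_B=q|B_\alpha|/m$ is the largest $t\le1/2$ at which the empirical version of $q\Psi(t)$ is at least $t$. By the Glivenko--Cantelli theorem, for fixed $t\in(0,1/2]$ and with probability tending to one,
\begin{equation}\label{eq:threshold}
 T_B\ge t\ \text{ if }q\Psi(t)>t,\qquad
 T_B<t\ \text{ if }q\Psi(t')<t'\text{ for all }t'\in[t,1/2].
\end{equation}

\subsection{The worst case for two-sided BH}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bh}]
Take $n=\lceil1/\alpha\rceil-1<1/\alpha$ and $N=2n$ equally weighted states. Let $\Theta=[1,k]$ on lower cell $k$ and $\Theta=[2n+1-k,2n]$ on upper cell $k$. For $\theta\le n$, this gives $\varphi_\theta=(2n/k)\ind\{k\ge\theta\}$ on lower cell $k$ and $\varphi_\theta=0$ on upper cells. For these states set
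\[
 g_\theta-\varphi_\theta=\frac1\alpha\ \text{ on lower cells},\qquad
 g_\theta-\varphi_\theta=\frac{\ind\{k\le\theta\}}\alpha\ \text{ on upper cell }k.
\]
Let state $2n+1-\theta$ be the reflection of state $\theta$. After a tilt by $\eta<(1/\alpha-n)/(2n+1)$, Lemma~\ref{lem:chain} applies.

Fix $\theta\le n-1$. The folded density $g_\theta(x)+g_\theta(1-x)$ exceeds $1/q$ on $(0,t_\theta]$, and it has an upper bound that does not depend on $\lambda$. On $(t_\theta,1/2]$ it is at most $1/\alpha+n+\eta(2n+1)<1/q$, once $\tau$ is small. For large $\lambda$, \eqref{eq:threshold} gives $t_\theta\le T_B\le t_{\theta+1}$ with probability tending to one. Consequently
\[
 \frac1{|B_\alpha|\vee1}\sum_{i\in B_\alpha}\frac{\varphi_\theta(p_i)}{g_\theta(p_i)}
 =\frac q{T_B}\int_0^{T_B}\varphi_\theta+o_P(1)
 \ge q\,\frac{2n}{\theta+1}\left(1-\frac1\lambda\right)+o_P(1).
\]
The reflected state contributes the same amount. Substitute in \eqref{eq:chain}, and let $m\to\infty$, then $\tau\to0$, then $\lambda\to\infty$. The resulting bound is $2q\sum_{\theta=1}^{n-1}1/(\theta+1)$.
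\end{proof}

\section{The price of keeping every discovery}\label{sec:all}
A competitor could escape the preceding law by rejecting the many nonnulls that lie beyond the BH threshold. To constrain all procedures, we make the observations that BH must reject the ones least likely to be null.

\begin{proposition}[A lower bound at every level]\label{prop:all}
Let $\kappa>1$, put $r=\kappa/(\kappa-1)$, and let $j\ge0$ be an integer with
\begin{equation}\label{eq:feasible}
 \alpha\kappa(1+r^j)\le2.
\end{equation}
Suppose that, for some $\varepsilon>0$, we have $|R_m|\ge|B_\alpha|-o_P(m)$ under i.i.d.\ sampling from each $g\in\cG_\varepsilon$. Then
\[
 \liminf_{m\to\infty}\ \sup_{\cP_m^{\rm lat}}\FDR(R_m)\ \ge\ \alpha\left(1+\frac j{2\kappa}\right).
\]
\end{proposition}
\begin{proof}
Take $N=n=j+1$. Put $c_k=r^{n-k}$ and $C_k=\sum_{l=k}^nc_l$, with $C_{n+1}=0$. The ratio $c_k/C_k$ is strictly increasing in $k$ and lies in $[1/\kappa,1]$. By \eqref{eq:feasible},
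\begin{equation}\label{eq:room}
 1/q-C_\theta\ge\kappa(1+c_1)-\kappa c_1=\kappa\qquad(1\le\theta\le n).
\end{equation}
Choose weights with $u_1+\cdots+u_k=1/c_k$. Let $\Theta=[1,k]$ on lower cell $k$, and let $\Theta$ contain all states elsewhere. Then $\varphi_\theta=c_k\ind\{k\ge\theta\}$ on lower cell $k$, and $\varphi_\theta=1$ on the middle and upper cells. Define
\[
 g_\theta=C_{k+1}+\varphi_\theta\ \text{ on lower cell }k,\qquad
 g_\theta=\begin{cases}1/q-C_\theta,&k\le\theta,\\ 1,&k>\theta,\end{cases}\ \text{ on upper cell }k.
\]
The difference $g_\theta-\varphi_\theta$ is nonnegative on tail cells. It is constant in $\theta$ on lower cells and nondecreasing in $\theta$ on upper cells. After a tilt by $\eta$, Lemma~\ref{lem:chain} applies.

Before tilting, the lower-cell values of $g_\theta$ are $C_{k+1}$ for $k<\theta$ and $C_k$ for $k\ge\theta$. In both tails the values are thus nonincreasing in $k$ and at least one. After tilting they exceed one, so the middle value is below one. Hence $g_\theta\in\cG_\varepsilon$ for small $\tau$.

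Fix $\theta$, and let $A$ be the union of the first $\theta$ cells in both tails. Let $N_A$ be the number of observations in $A$. The folded density exceeds $1/q$ on $(0,t_\theta]$, so \eqref{eq:threshold} gives $|R_m|\ge N_A-o_P(m)$.

Next consider the ratio $\ell=\varphi_\theta/g_\theta$ before tilting. On $A$ it takes the values $0$, $c_\theta/C_\theta$ and $1/(1/q-C_\theta)$. By \eqref{eq:room}, none exceeds $c_\theta/C_\theta$. On tail cells outside $A$ it equals $1$ or $c_k/C_k$ with $k>\theta$, and these values are strictly larger. The gap survives a small tilt. After tilting, $\ell$ is below one on tail cells and above one on the middle cell.

The observations in $A$ therefore have the $N_A$ smallest values of $\ell$. The average of the $k$ smallest values is nondecreasing in $k$, the function $\ell$ is bounded, and $N_A/m$ has a positive limit. It follows that
\[
 \frac1{|R_m|\vee1}\sum_{i\in R_m}\ell(p_i)\ \ge\ \frac{\int_A\varphi_\theta}{\int_Ag_\theta}-o_P(1)
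 \ \ge\ \frac{1+c_\theta(1-1/\lambda)}{1/q+C_1/\lambda+(n+1)\eta}-o_P(1).
\]
Substitute in \eqref{eq:chain}. Let $m\to\infty$, then $\tau\to0$, and finally $\eta\to0$ and $\lambda\to\infty$. The bound becomes $q\sum_\theta u_\theta(1+c_\theta)$. Since $u_1c_1=1$ and $u_\theta c_\theta=1-1/r=1/\kappa$ for $\theta\ge2$, it equals $q(2+j/\kappa)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:all}]
The choice $(\kappa,j)=(2,1)$ satisfies \eqref{eq:feasible} for $\alpha\le1/3$ and gives $5\alpha/4$. The choice $(2,4)$ satisfies it at $\alpha=0.05$ and gives $0.10$; see Table~\ref{tab:states}.

In general take $\kappa=\log(1/\alpha)>1$ and $j=\lfloor(\kappa-1)(\kappa-\log\kappa)\rfloor$. Since $\log r\le1/(\kappa-1)$, we have $r^j\le1/(\alpha\kappa)$. Also $\alpha\kappa\le1$, so \eqref{eq:feasible} holds. Finally $j/\kappa\ge\kappa-\log\kappa-2$, and the proposition gives at least $(\alpha/2)(\kappa-\log\kappa)$.
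\end{proof}

\begin{table}[ht]
\centering\small
\caption{The five states used at $\alpha=0.05$, in the limit taken in the proof. The probability-weighted average of the last row is $0.10$.}\label{tab:states}
\begin{tabular}{@{}lccccc@{}}
\toprule
State $\theta$&1&2&3&4&5\\
\midrule
Probability&1/16&1/16&1/8&1/4&1/2\\
Density on lower cell $\theta$ (null part)&31 (16)&15 (8)&7 (4)&3 (2)&1 (1)\\
Density on upper cell $\theta$ (null part)&9 (1)&25 (1)&33 (1)&37 (1)&39 (1)\\
Smallest expected FDP&17/40&9/40&5/40&3/40&2/40\\
\bottomrule
\end{tabular}
\end{table}

\section{The price of keeping a fraction}\label{sec:fraction}
We now prove the lower bound in Theorem~\ref{thm:fraction}. The same densities will appear in several different chains. Long chains force the procedure to take almost all its discoveries from one tail at some scale. Three-state chains then charge it for both tails.

Fix $\delta\in(0,1)$ and a finite $\Lambda>\liminf_{\alpha\to0}M(\alpha,\delta)/\alpha$. Along some sequence $\alpha\to0$, there are $(\alpha,\delta)$-retaining procedures whose FDR on $\cP_m$ is at most $\Lambda\alpha$ for all large $m$. We bound $\Lambda$ from below.

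\subsection{Profiles and limiting shares}
Fix $\sigma\in(\delta,1)$, put $\sigma'=\max(\sigma,1-\sigma)$, and fix positive integers $d$ and $S$. Let $n=d(S+2)$, and divide $\{1,\ldots,n\}$ into consecutive blocks $K_1,\ldots,K_{S+2}$ of length $d$. For $1\le s\le S+1$, define $a^s\in[0,1]^n$ by
\[
 a^s_k=\sigma'\ \text{ on }K_1\cup\cdots\cup K_s,\qquad
 a^s_k=\sigma\ \text{ on }K_{s+1},\qquad a^s_k=0\ \text{ afterwards}.
\]
A \emph{profile} is a pair $z=(a,b)$ of vectors describing the lower and upper tails. We use the finitely many profiles
\[
 z(s,j)=\bigl(a^s,\ (1-a^s_j)\ind_{[1,j]}\bigr),\qquad j\in K_s\cup K_{s+1},
\]
and their reflections $z^*(s,j)$, obtained by exchanging the two vectors. Write $z\prec z'$ if $a\ge a'$ and $b\le b'$ coordinatewise and $z\ne z'$.

Let $\Delta(z)=\sum_k(a_k-b_k)\in[-n,n]$. Give the density $g_z$ the values
\begin{equation}\label{eq:profile}
 \frac{a_k+\sqrt\alpha\,\{n+1+\Delta(z)\}}q\quad\text{and}\quad
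 \frac{b_k+\sqrt\alpha\,\{n+1-\Delta(z)\}}q
\end{equation}
on lower and upper cell $k$, respectively. These values exceed one and are nonincreasing in $k$. So $g_z\in\cG_\varepsilon$ for any given $\varepsilon$, once $\tau$ is small.

For each $\alpha$ in the sequence take $\lambda=1/\alpha$. Choose $\tau$ so small that \eqref{eq:retain} holds for every $g_z$, and that the finitely many applications of Lemma~\ref{lem:chain} below hold with $\pi_0\ge1-\alpha$. Then choose $m$ so large that the FDR bound holds and, with probability at least $1-\alpha$ under each $g_z$, the following are true: the errors in \eqref{eq:retain} and in all cell counts are at most $\alpha mt_1$, and the instances of \eqref{eq:threshold} used below hold. Write $R$ for the resulting procedure.

The \emph{share} of a cell under $z$ is the expected fraction of $R$ lying in that cell, for an i.i.d.\ sample from $g_z$; the fraction is zero if $R$ is empty. Pass to a subsequence of $\alpha$ along which all shares converge. Let $x_k(z)$ and $y_k(z)$ be the limits for lower and upper cell $k$.

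\begin{lemma}[Cost of a chain]\label{lem:cost}
The limiting share of the middle cell is zero. Also $x_k(z)=0$ if $a_k=0$, and $y_k(z)=0$ if $b_k=0$.

Let $z_1\prec\cdots\prec z_N$ and $0\le N_1\le N$. Assign lower cell $k$ to a state $\theta(k)\le N_1$, nondecreasing in $k$. Assign upper cell $k$ to a state $\theta'(k)>N_1$, nonincreasing in $k$. Then, with $0/0=0$,
\begin{equation}\label{eq:cost}
 \sum_{k=1}^n\frac{x_k(z_{\theta(k)})}{a_k(z_{\theta(k)})}
 +\sum_{k=1}^n\frac{y_k(z_{\theta'(k)})}{b_k(z_{\theta'(k)})}\ \le\ 2\Lambda .
\end{equation}
If $N_1=0$ or $N_1=N$, the assignment and sum with no available states are omitted.
\end{lemma}
\begin{proof}
Put $\zeta=1/\log(1/\alpha)$. Take weights proportional to $\zeta^{N_1-\theta}$ for $\theta\le N_1$ and to $\zeta^{\theta-N_1-1}$ for $\theta>N_1$. Let $\Theta=[1,\theta(k)]$ on lower cell $k$ and $\Theta=[\theta'(k),N]$ on upper cell $k$. On an omitted side, let $\Theta$ contain all states. Then $u_\theta\varphi_\theta\ge1-\zeta$ on every cell assigned to $\theta$, and $\varphi_\theta\le N\zeta^{-N}=o(\alpha^{-1/2})$ everywhere.

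The function $\Delta$ decreases strictly along the chain. By \eqref{eq:profile}, consecutive densities differ on each tail cell by at least a constant times $\alpha^{-1/2}$, in the required direction. They are also at least $2\alpha^{-1/2}$ there. So Lemma~\ref{lem:chain} applies for small $\alpha$.

Keep only the assigned cells in \eqref{eq:chain} and divide by $q$. This gives \eqref{eq:cost} before the limit, with denominators increased by $O(\sqrt\alpha)$ and right side $2\Lambda/\{\pi_0(1-\zeta)\}$. Chains with one state show that a cell with zero profile value has share $O(\sqrt\alpha)$. Letting $\alpha\to0$ proves \eqref{eq:cost}. Finally, in a one-state chain $\varphi/g\ge1$ on the middle cell, so its share is at most $\Lambda\alpha/\pi_0\to0$.
\end{proof}

\begin{lemma}[What retention forces]\label{lem:force}
For $z=z(s,j)$,
\[
 \sum_k\{x_k(z)+y_k(z)\}=1,\qquad x_k(z)=0\ \ (k<j),\qquad
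 \sum_ky_k(z)\le\frac{x_j(z)}{\sigma-\delta}.
\]
The reflected statements hold for $z^*(s,j)$.
\end{lemma}
\begin{proof}
Put $a=a_j^s\in[\sigma,1)$ and $\nu=mt_j/q$. The folded density multiplied by $q$ is bounded and exceeds one on $(0,t_j]$. It is $1+O(\sqrt\alpha)$ on cell $j$, and at most $a+O(\sqrt\alpha)$ beyond that cell. The earlier cells have total length at most $\alpha t_j$. By \eqref{eq:threshold}, $t_j\le T_B\le\{1+O(\sqrt\alpha)\}t_j$.

Thus, with probability tending to one, $|B_\alpha|=\{1+o(1)\}\nu$. Lower cell $j$ holds $\{a+o(1)\}\nu$ observations, all in $B_\alpha$. By \eqref{eq:retain}, at least $\{\sigma-\delta-o(1)\}\nu$ of them belong to $R$.

In particular $R$ is nonempty, which gives the first claim because the middle share vanishes. The earlier lower cells hold $o(\nu)$ observations, which gives the second. The first $j$ upper cells hold at most $\nu$ observations, and the other upper cells have zero limiting share by Lemma~\ref{lem:cost}. This gives the third.
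\end{proof}

\subsection{Charging both tails}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fraction}]
For fixed $s$, the profiles $z(s,j)$ form a chain as $j$ increases through $K_s\cup K_{s+1}$. Assign lower cell $j$ to $z(s,j)$, earlier cells to the first profile and later cells to the last. Since $a_j^s\le1$, \eqref{eq:cost} gives $\sum_jx_j(z(s,j))\le2\Lambda$.

Each of the two blocks therefore contains an index $j$ with $x_j(z(s,j))\le2\Lambda/d$. Call the corresponding profiles $v_s$, for $K_s$, and $w_s$, for $K_{s+1}$. By Lemma~\ref{lem:force}, each has total upper share at most
\[
 \xi=\frac{2\Lambda}{d(\sigma-\delta)}.
\]
Let $e_s\in[0,1]$ be the lower share of $v_s$ in block $K_{s+1}$. By the two lemmas, the lower share of $v_s$ in $K_s$ is at least $1-\xi-e_s$, and that of $w_s$ in $K_{s+1}$ is at least $1-\xi$. Select $v_s^*$, $w_s^*$ and $e_s^*$ in the same way among the reflected profiles.

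For $1\le s\le S$ we have
\[
 v_s\prec w_s\prec v^*_{s+1}.
\]
To check the second relation, note that the lower vector of $v^*_{s+1}$ is at most $1-\sigma'\le\sigma$ and vanishes after $K_{s+1}$, so it lies below $a^s$. The upper vector of $w_s$ is at most $1-\sigma\le\sigma'$ and vanishes after $K_{s+1}$, so it lies below $a^{s+1}$ and differs from it.

Assign the lower cells in $K_1\cup\cdots\cup K_s$ to $v_s$, the other lower cells to $w_s$, and all upper cells to $v^*_{s+1}$. Then \eqref{eq:cost} gives
\[
 2\Lambda\ \ge\ \frac{1-\xi-e_s}{\sigma'}+\frac{1-\xi}\sigma
 +\frac{1-\xi-e^*_{s+1}}{\sigma'}+\frac{e^*_{s+1}}\sigma .
\]
The same inequality holds with starred and unstarred quantities exchanged. Average the two, and put $\bar e_s=(e_s+e_s^*)/2$. Since $\sigma'\ge\sigma$,
\[
 2\Lambda+\frac{3\xi}\sigma\ \ge\
 (1-\bar e_{s+1})\left(\frac1\sigma+\frac2{\sigma'}\right)+\bar e_{s+1}\,\frac2\sigma
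 +\frac{\bar e_{s+1}-\bar e_s}{\sigma'} .
\]
The last term telescopes when we average over $s=1,\ldots,S$. As $\sigma'\ge1/2$, we obtain
\[
 2\Lambda+\frac{3\xi}\sigma+\frac2S\ \ge\ \min\left\{\frac2\sigma,\ \frac1\sigma+\frac2{\sigma'}\right\}.
\]
Let $d,S\to\infty$ and then $\sigma\downarrow\delta$. For $\delta\le1/2$ we have $\sigma'\to1-\delta$, and the claim follows. For $\delta>1/2$ we have $\sigma'=\sigma$, so $\Lambda\ge1/\delta$, which is again the claimed minimum.
\end{proof}

\begin{remark}[Counting discoveries]
Suppose the procedure rejects $\{i:p_i\le T\}\cup\{i:1-p_i\le T'\}$ for arbitrary data-dependent $T,T'\le1/2$. Then the lower bound needs only $|R_m|\ge(1-\delta)|B_\alpha|-o_P(m)$. Indeed, in Lemma~\ref{lem:force} at least $\{a-\delta-o(1)\}\nu$ rejections lie outside the first $j$ upper cells. Lower-tail rejections are taken in order, so at least that many lie in lower cell $j$ or in $[1/2,1-t_j)$. The latter region has zero limiting share, and the lemma follows as before.
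\end{remark}

\section{Discussion}
Under PRDS alone, pooling the evidence in the two tails has a cost that no choice of local e-values can remove. For small $\alpha$, keeping all of the pooled discoveries costs a factor of about $\frac12\log(1/\alpha)$, and keeping half of them costs a factor of two. The obstruction is present for arbitrarily sparse signals, where the unused budget $1-m_0/m$ spent by anchoring is negligible. It is therefore consistent with the dense-signal gains of \citet{Ramdas2026}.

Positive dependence does allow one data-driven choice between the tails at no cost, namely directing a liberal run to the weaker one. For $\delta<1/4$ this gives a strictly smaller bound than splitting, and the ratio of the two bounds tends to one half as $\delta\to0$. We have not determined the exact limiting factor outside $1/3\le\delta\le1/2$, or whether the $\log\log(1/\alpha)$ term in Theorem~\ref{thm:all} is needed.

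\end{document}
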